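# On breakdown points of affine invariant model selection criteria for normal models: Effect of replication and optimal bounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study model selection criteria for $d$-variate normal models whose main term is a sum of losses over groups of $m$ replicates, and whose loss differences are affine invariant. Criteria based on KL and gamma divergence are of this type, whereas those based on BHHJ divergence depend on the units of measurement. We say that a criterion breaks down if, for some number of groups, its expected value can rank a candidate that is arbitrarily wrong in some group at least as well as the truth. Without replication, the best breakdown point is $1/(d+1)$ for $d\ge2$. If the replicates are drawn independently from a contaminated distribution, two replicates suffice to tolerate the rate $1/3$ in every dimension. More generally, for $m\ge2$, the best value available in all dimensions is $\xi_m/(1+\xi_m)$, where $\xi_m$ is the largest node of a Gauss or Radau quadrature rule. If outliers occur independently but may take dependent values, the optimum is exactly $1/(1+d^{1/m})$ for $d\ge4m$. The upper bounds need no convexity, monotonicity, or smoothness of the loss. The lower bounds are achieved by Fisher consistent criteria.

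**KEYWORDS** Model selection; affine invariance; breakdown point; gamma divergence; replication

## 1. Introduction

Many model selection criteria add a penalty to an estimated divergence between the data-generating distribution and a model. AIC (Akaike 1974) and BIC (Schwarz 1978) correspond to the Kullback-Leibler (KL) divergence and are easily misled by outliers. Robust alternatives have been built on the BHHJ divergence of Basu et al. (1998), for example by Mattheou, Lee, and Karagrigoriou (2009) and by Kurata and Hamada (2020).

Kurata (2022) compared such criteria for data consisting of $K$ groups with different distributions. That study found that the criterion based on gamma divergence (Jones et al. 2001; Fujisawa and Eguchi 2008) is robust when every group is large, but not when every group has one observation. The BHHJ criterion is robust in both cases.

The two criteria also differ in another respect. A change of units leaves the decision of the gamma criterion unchanged. It multiplies the main term of the BHHJ criterion by a constant. Such a factor is harmless in estimation (see Kanamori and Fujisawa 2014), but in model selection it alters the balance with the penalty. Related effects of scale have been discussed for scoring rules (Bolin and Wallin 2023) and for robust regression (Martín 2026). This leads to the question of the present paper: *how many replicates per group does a criterion need in order to be robust, if it must not depend on the units?*

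For a $d$-variate response, we take this requirement to mean affine invariance, and we measure robustness by a breakdown point. The closest earlier results concern M-estimators of scatter. Maronna (1976) bounded their breakdown point by $1/(d+1)$, Stahel (1981) obtained $1/d$ for a wider class, and Tyler (2014) traced these low values to contamination near subspaces. Dümbgen and Tyler (2005) found the value $1/(d+\nu)$ for the $t_\nu$ likelihood with $\nu\ge1$. For a symmetrized functional based on pairs they found $1-\sqrt{1-1/d}$, which is again of order $1/d$. (A preprint version of their paper obtains $d^{-1/2}$ when the contamination is restricted to be tight.) Symmetrizations of higher order are treated by Dümbgen, Pauly, and Schweizer (2015). S-estimators reach $1/2$ (Davies 1987), but they are not defined by a sum over groups of losses with invariant differences.

We optimize over all such losses for normal models, subject only to mild regularity conditions. When the replicates are drawn independently from a contaminated distribution, pairs already remove the decay with the dimension. The best values available in all dimensions are $1/3,\ 2/5,\ 0.441,\ldots$ for $m=2,3,4,\ldots$ replicates. When the outliers in a group may take dependent values, the optimum is $1/(1+d^{1/m})$ for $d\ge4m$, so the number of replicates must grow like $\log d$.

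Several of our tools are borrowed. Losses of several observations were studied by Casalaina-Martin et al. (2017). Weighting by ranks is used in trimmed likelihood and related methods (Hadi and Luceño 1997; Roelant, Van Aelst, and Willems 2009), although we also need negative weights. We absorb location into a $(d+1)$-dimensional matrix as Kent and Tyler (1991) do. The use of group structure to bound breakdown points is developed by Davies and Gather (2005).

Section 2 specifies the class of criteria, and Section 3 constructs a family within it. Section 4 states the robustness results. Section 5 tabulates the bounds, and Section 6 discusses their scope. All proofs are in the supplemental material at the end.

## 2. Divergence measures and affine invariance

### 2.1. Criteria for replicated observations

Let $\mathcal F$ be the family of nondegenerate normal distributions on $\mathbb R^d$, and write $N=N(0,I_d)$. For $k=1,\ldots,K$, the $k$-th group $\boldsymbol Y_k$ consists of $m$ replicates with true distribution $G_k\in\mathcal F$. A model assigns $F_k^{\theta}\in\mathcal F$ to this group. With $n=Km$, we consider criteria of the form used by Kurata (2022),

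$$2n\,\bar H(\hat\theta)+B,\qquad \bar H(\theta)=\frac1K\sum_{k=1}^K H(F_k^\theta;\boldsymbol Y_k).\tag{1}$$

Here $\hat\theta$ minimizes $\bar H$ over the model, and $B$ is a penalty, such as $p\log n$ for $p$ parameters. For $F$ with density $f$ and $\boldsymbol y=(y_1,\ldots,y_m)$, the KL, BHHJ, and gamma divergences give the following losses, where $\alpha>0$:

$$\begin{aligned}
H^{\rm KL}(F;\boldsymbol y)&=-\frac1m\sum_i\log f(y_i),\\
H^{\rm BHHJ}(F;\boldsymbol y)&=\int f^{1+\alpha}-\frac{1+\alpha}{\alpha m}\sum_i f(y_i)^\alpha,\\
H^{\rm gamma}(F;\boldsymbol y)&=\log\int f^{1+\alpha}-\frac{1+\alpha}{\alpha}\log\Big\{\frac1m\sum_i f(y_i)^\alpha\Big\}.
\end{aligned}$$

### 2.2. Changes of units

Let $a(y)=Ay+\mu$ be an invertible affine map. We write $aF$ for the image of $F$, and $a\boldsymbol y=(a(y_1),\ldots,a(y_m))$. Replacing $(F,\boldsymbol y)$ by $(aF,a\boldsymbol y)$ adds the model-independent term $\log|\det A|$ to $H^{\rm KL}$ and $H^{\rm gamma}$. It multiplies $H^{\rm BHHJ}$ by $|\det A|^{-\alpha}$.

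We study all losses satisfying the following conditions.

**(A1)** Each $H(F;\cdot)$ is a real-valued Borel function, symmetric in $y_1,\ldots,y_m$.

**(A2)** For each $F,F'\in\mathcal F$, the function $|H(F;\cdot)-H(F';\cdot)|$ is bounded by a polynomial.

**(A3)** For all $a$, $F$, $F'$, and $\boldsymbol y$,
$$H(aF;a\boldsymbol y)-H(aF';a\boldsymbol y)=H(F;\boldsymbol y)-H(F';\boldsymbol y).$$

Condition (A2) serves only to make expectations finite. Under (A3), the decision based on Equation (1) is unchanged even if each group is recorded in its own coordinates. The KL and gamma losses satisfy all three conditions, and the BHHJ loss violates (A3).

We call $H$ *Fisher consistent* if
$$D(G;F)=\mathbf E_{\boldsymbol Y\sim G^m}[H(F;\boldsymbol Y)-H(G;\boldsymbol Y)]$$
is positive for all distinct $F,G\in\mathcal F$. In that case, $D$ is an affine invariant divergence on $\mathcal F$.

## 3. Model selection criteria based on ordered distances

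Fix real weights $\omega=(\omega_1,\ldots,\omega_m)$, a cutoff $R\ge1$, and a constant $\lambda>0$. For $F=N(\mu,\Sigma)$, let
$$\zeta_i=\lambda^{-1}\{(y_i-\mu)^\top\Sigma^{-1}(y_i-\mu)\}^{1/2},$$
and order these distances as $\zeta_{(1)}\ge\cdots\ge\zeta_{(m)}$. We define

$$H_\omega(F;\boldsymbol y)=\frac12\log\det\Sigma+\frac1{2m}\sum_{i=1}^m\min(\zeta_i,R)^2+\sum_{j=1}^m\omega_j\log^+\frac{\zeta_{(j)}}R.\tag{2}$$

Superscripts $+$ and $-$ denote positive and negative parts. This loss satisfies (A1)–(A3). When no distance exceeds $R$, it is the KL loss apart from $\lambda$ and an additive constant.

**Proposition 1.** *Suppose that $\sum_j\omega_j>d$. For every sufficiently large $R$, there is $\lambda=\lambda_R$ such that $H_\omega$ is Fisher consistent. Moreover, $\lambda_R\to1$ as $R\to\infty$.*

The robustness results below hold for any $R$ and $\lambda$. They involve the weights through the polynomial

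$$w(s)=\sum_{j=1}^m\omega_j\,m\binom{m-1}{j-1}s^{j-1}(1-s)^{m-j}.\tag{3}$$

Every polynomial of degree at most $m-1$ arises in this way, and $\int_0^1w=\sum_j\omega_j$.

## 4. Robustness of model selection

### 4.1. Contamination schemes and breakdown point

We consider two ways of contaminating a group with true distribution $G$ at rate $r\in(0,1)$.

**(C1)** The replicates $Y_1,\ldots,Y_m$ are i.i.d. from $(1-r)G+r\Upsilon$, for some distribution $\Upsilon$.

**(C2)** Let $Z_1,\ldots,Z_m$ be i.i.d. from $G$. Each index is flagged with probability $r$, independently of the other flags and of the $Z$'s. For unflagged indices, $Y_i=Z_i$. The other $Y_i$ may depend on each other, on the flags, and on the $Z$'s.

Scheme (C1) is the mixture model of Kurata (2022). It is a special case of (C2), and the two coincide when $m=1$. In either scheme, a contamination of smaller rate is also one of rate $r$. We require the $Y_i$ to have finite moments of all orders. For $H_\omega$ this restriction can be removed by truncation, because its differences are bounded in $\boldsymbol y$.

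To measure how wrong a candidate is, put
$$\tilde a=\begin{pmatrix}A&\mu\\0&1\end{pmatrix},\qquad \tau(bN,aN)=\log\big(\|\tilde b^{-1}\tilde a\|\,\|\tilde a^{-1}\tilde b\|\big),$$
with the operator norm. This quantity is well defined and affine invariant. The value $\tau(N,N(\mu,\Sigma))$ stays bounded exactly when $\mu$, $\Sigma$, and $\Sigma^{-1}$ do.

We say that $H$ *tolerates* the rate $r$ if, for every $K$, there is $C_K<\infty$ such that

$$\sum_{k=1}^K\mathbf E[H(F_k;\boldsymbol Y_k)-H(G_k;\boldsymbol Y_k)]\le0\quad\Longrightarrow\quad\max_k\tau(G_k,F_k)\le C_K.\tag{4}$$

This must hold for all $G_k,F_k\in\mathcal F$ and all rate-$r$ contaminations $\boldsymbol Y_k$ of $G_k$. The *breakdown point* of $H$ is the supremum of the tolerated rates, or zero if there are none. We write $\varepsilon_1(m,d)$ and $\varepsilon_2(m,d)$ for the supremum of the breakdown points of all losses satisfying (A1)–(A3), under (C1) and (C2) respectively.

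Let
$$\psi(F)=\inf\mathbf E[H(F;\boldsymbol Y)-H(N;\boldsymbol Y)],$$
where the infimum is over the rate-$r$ contaminations of $N$.

**Theorem 1.** *Assume (A1)–(A3), and fix either scheme. The loss $H$ tolerates $r$ if and only if $\psi$ is bounded below and $\psi(F)\to\infty$ as $\tau(N,F)\to\infty$. In that case, $H(F;\cdot)-H(F';\cdot)$ is bounded for each $F,F'\in\mathcal F$.*

Differences of the KL and gamma losses are unbounded as $y_1=\cdots=y_m$ tends to infinity. Hence both have breakdown point zero for every fixed $m$.

### 4.2. Conditions on the weights

We use one condition for each scheme.

**(B1)** $r<1/2$, $\ \int_0^r w^+<1$, and $\ \int_r^{1-r}w^+-\int_0^1w^->d$.

**(B2)** $\omega_1=\cdots=\omega_{m-1}=0$ and $d(1-r)^{-m}<\omega_m<r^{-m}$.

Each implies $\sum_j\omega_j>d$, so Proposition 1 applies.

**Proposition 2.** *Assume (B1) with scheme (C1), or (B2) with scheme (C2). There are $\kappa>0$ and $C<\infty$ such that*
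$$\mathbf E[H_\omega(F;\boldsymbol Y)-H_\omega(G;\boldsymbol Y)]\ge\kappa\,\tau(G,F)-C$$
*for all $F,G\in\mathcal F$ and all rate-$r$ contaminations of $G$. In particular, $H_\omega$ tolerates $r$.*

### 4.3. Case of independent outliers

For $m\ge2$, let $\pi_m$ be the orthogonal polynomial of degree $\lfloor m/2\rfloor$ on $[0,1]$, with weight $1$ for even $m$ and weight $s$ for odd $m$. Let $\xi_m$ be its largest zero, and put
$$r_m=\frac{\xi_m}{1+\xi_m}.$$
Thus $r_2=1/3$, $r_3=2/5$, and $r_m\to1/2$ as $m\to\infty$.

**Theorem 2.** *Consider scheme (C1) with $m\ge2$.*

*(i) For every $d\ge1$, some Fisher consistent loss of the form (2) tolerates $r_m$.*

*(ii) If $d>2m$ and a loss satisfying (A1)–(A3) tolerates $r$, then*
$$\frac r{1-r}\le\xi_m+\frac m{d-2m}.$$

*Consequently, $\inf_d\varepsilon_1(m,d)=\lim_{d\to\infty}\varepsilon_1(m,d)=r_m$.*

For $m=2$, an explicit choice in (i) is
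$$\omega_1=-d^2,\qquad\omega_2=2d^2+5d.\tag{5}$$

The weight on the farther replicate is negative, for the following reason. The total weight must exceed $d$ to stop a candidate from shrinking in all directions. Stretching in a single direction costs only one unit of $\frac12\log\det\Sigma$ per unit of log scale. With $m=1$, a stretch that absorbs a fraction of about $1/d$ of the data therefore pays for itself. The negative weight cancels this gain on average, while the total weight stays above $d$.

### 4.4. Case of dependent outliers

Under (C2), the outliers can avoid the configurations that produce this cancellation.

**Theorem 3.** *Consider scheme (C2) with $m\ge1$, and put $r_*=1/(1+d^{1/m})$.*

*(i) For every $d\ge1$, the loss (2) with $\omega=(0,\ldots,0,r_*^{-m})$ tolerates every $r<r_*$. Its constants $R$ and $\lambda$ can be chosen to make it Fisher consistent.*

*(ii) If $d\ge4m$, or if $m=1$ and $d\ge2$, then no loss satisfying (A1)–(A3) tolerates $r_*$. Hence, in these cases,*
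$$\varepsilon_2(m,d)=\frac1{1+d^{1/m}}.$$

For $m=1$ and $d\ge2$, we obtain $\varepsilon_1(1,d)=\varepsilon_2(1,d)=1/(d+1)$, which is Maronna's value. For $d\ge4m$, a rate $r<1/2$ can be tolerated under (C2) exactly when
$$m>\frac{\log d}{\log\{(1-r)/r\}}.$$

A simple modification of the gamma criterion also reaches $r_*$. In $H^{\rm gamma}$, replace the normal density by the $t_\nu$ density with the same $\mu$ and $\Sigma$. The result differs from (2) with $\omega=(0,\ldots,0,(1+\alpha)(\nu+d))$ by a function bounded uniformly in $(F,\boldsymbol y)$. By Proposition 2, it tolerates every $r<r_*$ when $(1+\alpha)(\nu+d)=r_*^{-m}$. We do not claim Fisher consistency for this version.

### 4.5. Behavior of the selected model

Definition (4) concerns expected values. The next result concerns the criterion computed from data in multivariate regression. Let $\theta=(\Gamma,\Sigma)$, $F_k^\theta=N(\Gamma x_k,\Sigma)$, and $G_k=F_k^{\theta_0}$.

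**Theorem 4.** *Use $H_\omega$ under the assumptions of Proposition 2, with independent groups. Suppose that the regressors are nonrandom and of fixed dimension, that $|x_k|\le1$, and that the smallest eigenvalue of $K^{-1}\sum_kx_kx_k^\top$ is at least $c_0>0$ for all large $K$. Then there is a compact subset $\Theta_\star$ of the parameter space such that*
$$\{\theta:\bar H(\theta)\le\bar H(\theta_0)+1\}\subset\Theta_\star$$
*with probability tending to one as $K\to\infty$, uniformly over the contaminations.*

Suppose that there are finitely many closed candidate models, that one of them contains $\theta_0$, and that their penalties are $o(n)$. Then the fitted parameter of the selected model lies in $\Theta_\star$ with probability tending to one.

## 5. Numerical results

Table 1 evaluates the formulas in Theorems 2 and 3.

**Table 1.** Optimal breakdown points and bounds, rounded to three decimals. The (C1) entries for $m=1$ come from Theorem 3.

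| | $m=1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|
| (C1), infimum over $d$ | 0 | 0.333 | 0.400 | 0.441 | 0.458 | 0.470 |
| (C1), upper bound for $d=100$ | 0.010 | 0.342 | 0.411 | 0.454 | 0.474 | 0.489 |
| (C2), $d=25$ | 0.038 | 0.167 | 0.255 | 0.309 | 0.344 | 0.369 |
| (C2), $d=100$ | 0.010 | 0.091 | 0.177 | 0.240 | 0.285 | 0.317 |
| (C2), $d=1000$ | 0.001 | 0.031 | 0.091 | 0.151 | 0.201 | 0.240 |

For $d=100$, tolerating 20% contamination takes two replicates under (C1) and four under (C2). For $d=1000$, it still takes two under (C1), but six under (C2).

## 6. Conclusion

For normal models, we determined how much replication helps an affine invariant criterion of the form (1). With one observation per group, the best breakdown point decays like $1/d$. With independent outliers, a second replicate removes this decay, and the best dimension-free value is given by a quadrature node. With dependent outliers, the required number of replicates grows like $\log d$.

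The results have several limits. For finite $d$ and $m\ge2$, Theorem 2 only brackets $\varepsilon_1(m,d)$. We have not determined $\varepsilon_2(m,d)$ for $m\ge2$ and $d<4m$. Finally, tolerance excludes arbitrarily wrong selections, but it does not imply small bias or exact recovery among nested models. The constants in Proposition 2 may be large, and the practical choice of $R$ and $\omega$ remains to be studied.

## Supplemental material: Proofs

By (A3), we may take the true distribution to be $N$. Throughout, $Z,Z_1,\ldots,Z_m$ are i.i.d. from $N$, and $e_1,\ldots,e_d$ is the standard basis. Constants $C$ may depend on $m$, $d$, $r$, and the loss, but not on the candidate or the contamination.

Put $\delta(a;\boldsymbol y)=H(aN;\boldsymbol y)-H(N;\boldsymbol y)$. This vanishes when $a$ is an orthogonal linear map, and (A3) gives
$$\delta(ab;\boldsymbol y)=\delta(a;\boldsymbol y)+\delta(b;a^{-1}\boldsymbol y).\tag{S1}$$
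Let $\Lambda(A)$ be the largest absolute value of the logarithm of a singular value of $A$.

### S.1. Proof of Theorem 1

The stated properties of $\psi$ imply (4), since each of the other $K-1$ terms is bounded below. Conversely, suppose that $H$ tolerates $r$.

*Lower bound on $\psi$.* Apply (4) with $K=2$. Leave the first group uncontaminated, and give it a fixed candidate $F_1$ with $\tau(N,F_1)>C_2$. The sum in (4) is then positive for every candidate and contamination in the second group. Hence $L=\max(0,-\inf\psi)$ is finite.

*Boundedness of $\delta$.* Let $f_0$ be the density of $N$. The set $U$ of those $F$ with
$$(1-r)\int\max(f_0,f)\le1-r/2$$
is a neighborhood of $N$. Fix $F=aN\in U$ and $\boldsymbol y$. Let $P_0$ have density proportional to $\max(f_0,f)$, and let $P_i$ be the point mass at $y_i$.

If $(s_0,\ldots,s_m)$ is a probability vector with $s_0\ge1-r/2$, then $\Omega=\sum_is_iP_i$ dominates both $(1-r)N$ and $(1-r)F$. Taking each of $N$ and $F$ as the truth gives
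$$|\mathbf E_{\boldsymbol Y\sim\Omega^m}\delta(a;\boldsymbol Y)|\le L.$$
This expectation is a homogeneous polynomial of degree $m$ in $(s_0,\ldots,s_m)$. Its coefficient of $s_1\cdots s_m$ is $m!\,\delta(a;\boldsymbol y)$. The supremum over the stated probability vectors is a norm on the finite-dimensional space of such polynomials. Therefore $|\delta(a;\boldsymbol y)|\le CL$.

A general $a(y)=Ay+\mu$ is a product of an orthogonal map and at most $C(1+|\mu|+\Lambda(A))$ maps $g$ with $gN\in U$. To see this, split the translation into short steps and take roots of the positive definite polar factor of $A$. By (S1),
$$\sup_{\boldsymbol y}|\delta(a;\boldsymbol y)|\le CL\,(1+|\mu|+\Lambda(A)).\tag{S2}$$

*Growth of $\psi$.* If $L=0$, then $\delta\equiv0$ by (S2), contradicting (4). So some candidate and contamination give an expected difference $-\eta<0$. Using them in $K-1$ groups shows that $\psi(F)\ge(K-1)\eta$ whenever $\tau(N,F)>C_K$. Since $K$ is arbitrary, $\psi(F)\to\infty$. ∎

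### S.2. Proofs of Propositions 1 and 2

Put $\tau_+=\log\|\tilde a\|$ and $\tau_-=\log\|\tilde a^{-1}\|$. Both are nonnegative, and their sum is $\tau(N,aN)$. With $\tilde y=(y^\top,1)^\top$, let
$$\ell_a(y)=\log|\tilde a^{-1}\tilde y|=\tfrac12\log(1+|a^{-1}(y)|^2),\qquad\ell(y)=\log|\tilde y|.$$
Since $\tilde a$ has $d+1$ singular values,
$$\log|\det A|\ge\tau_+-d\tau_-,\qquad \ell-\tau_+\le\ell_a\le\ell+\tau_-.\tag{S3}$$
We also have
$$\mathbf E|\ell_a(Z)-\tau_-|\le C.\tag{S4}$$

To prove (S4), let $v$ be a leading right singular vector of $\tilde a^{-1}$. Then $\log|v^\top\tilde Z|\le\ell_a(Z)-\tau_-\le\ell(Z)$. Up to sign, $v^\top\tilde Z$ has law $N(\sqrt{1-\sigma^2},\sigma^2)$ for some $\sigma\in[0,1]$. On $[-1/2,1/2]$, these laws have uniformly bounded densities. Thus $\mathbf E\log^-|v^\top\tilde Z|\le C$.

**Proof of Proposition 1.** Let $L_R(\mu,\Sigma)$ be the expectation of (2) under $N^m$ with $\lambda=1$, and put $W=\sum_j\omega_j$. In this proof, constants do not depend on $R$.

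By (S4), $\mathbf E|\log^+\zeta_i-\tau_-|\le C$. Since $\log^+(\zeta/R)=(\log^+\zeta-\log R)^+$, the third term of (2) has expectation at least $W(\tau_--\log R)^+-C$. Since $x^2/2\ge W\log^+x-C$, the second term has expectation at least $W\min(\tau_-,\log R)-C$. With (S3), we obtain
$$L_R(\mu,\Sigma)\ge\tau_++(W-d)\tau_--C.\tag{S5}$$

Now let
$$L_\infty=\tfrac12(\log\det\Sigma+\operatorname{tr}\Sigma^{-1}+\mu^\top\Sigma^{-1}\mu).$$
Write $L_R-L_\infty$ as an integral in the variables $z_i=\Sigma^{-1/2}(Z_i-\mu)$. The parameters then enter only through a normal density. The other factor vanishes when all $|z_i|\le R$, and its absolute value is at most $C(1+\sum_i|z_i|^2)$. By dominated convergence, $L_R\to L_\infty$ uniformly on compact sets, together with the first and second derivatives.

The function $L_\infty$ has the unique minimizer $(0,I_d)$, with positive definite Hessian there. By (S5), the minimizers of $L_R$ exist and lie in a fixed compact set. For large $R$ they therefore lie in a neighborhood of $(0,I_d)$ on which $L_R$ is strictly convex. So the minimizer is unique and tends to $(0,I_d)$. Orthogonal invariance forces it to have the form $(0,\lambda_R^2I_d)$.

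With $\lambda=\lambda_R$, the expectation of (2) is $L_R(\mu,\lambda_R^2\Sigma)-d\log\lambda_R$. This is minimized only at $(0,I_d)$. ∎

**Proof of Proposition 2.** Up to a function bounded uniformly in $(a,\boldsymbol y)$, the difference $\delta(a;\boldsymbol y)$ equals
$$\log|\det A|+\sum_j\omega_j(\ell_{a,(j)}-\ell_{(j)}),\tag{S6}$$
where the subscript $(j)$ denotes the $j$-th largest value among the replicates.

*Scheme (C1).* Let $q_a$ and $q$ be the nonincreasing quantile functions of $\ell_a(Y_1)$ and $\ell(Y_1)$ on $(0,1)$. By (3), the sum in (S6) has expectation $\int_0^1w(q_a-q)$. We have $q_a,q\ge0$, and (S3) gives $-\tau_+\le q_a-q\le\tau_-$. Hence
$$\int_0^1w^-(q_a-q)\le\tau_-\int_0^1w^-,\qquad\int_0^rw^+(q_a-q)\ge-\tau_+\int_0^rw^+.$$

The law of $Y_1$ dominates $(1-r)N$. Moreover, $q$ takes its smallest values on $[r,1]$, and $q_a$ takes its largest values on $[0,1-r]$. Thus
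$$\int_r^1q\le(1-r)\mathbf E\,\ell(Z),\qquad\int_0^{1-r}(\tau_--q_a)^+\le(1-r)\mathbf E(\tau_--\ell_a(Z))^+.$$
Both right sides are bounded, the second by (S4). It follows that
$$\int_r^1w^+(q_a-q)\ge\tau_-\int_r^{1-r}w^+-C.$$
Combining these bounds with (S3),
$$\mathbf E\,\delta(a;\boldsymbol Y)\ge\tau_+\Big(1-\int_0^rw^+\Big)+\tau_-\Big(\int_r^{1-r}w^+-\int_0^1w^--d\Big)-C.$$
Both coefficients are positive by (B1).

*Scheme (C2).* Only $\ell_{a,(m)}-\ell_{(m)}$ enters (S6). There are three cases.

- If all indices are flagged, it is at least $-\tau_+$.
- If some but not all are flagged, it is at least $-\sum_i\ell(Z_i)$.
- If none is flagged, it is at least $\tau_--\sum_i|\ell_a(Z_i)-\tau_-|-\sum_i\ell(Z_i)$.

By (S3) and (S4),
$$\mathbf E\,\delta(a;\boldsymbol Y)\ge\tau_+(1-\omega_mr^m)+\tau_-\{\omega_m(1-r)^m-d\}-C.$$
Both coefficients are positive by (B2). ∎

### S.3. Structure of a loss that tolerates a positive rate

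In this subsection, $d>m$, and $H$ satisfies (A1)–(A3) and tolerates some $r>0$. The first lemma applies the standard reduction of a cocycle of a transitive action to a homomorphism of the stabilizer (e.g., Zimmer 1984, Section 4.2).

**Lemma S1.** *There are a constant $c$ and a function $\phi$ on the affinely independent $m$-tuples such that*
$$\delta(a;\boldsymbol y)=c\log|\det A|+\phi(a^{-1}\boldsymbol y)-\phi(\boldsymbol y),\tag{S7}$$
$$|\phi(a\boldsymbol y)-\phi(\boldsymbol y)|\le C(1+|\mu|+\Lambda(A)).\tag{S8}$$
*Moreover, $\phi(e_1,\ldots,e_m)=0$, and $\phi(\sigma_1e_1,\ldots,\sigma_me_m)$ is symmetric in $\sigma_1,\ldots,\sigma_m>0$.*

**Proof.** Put $\boldsymbol e=(e_1,\ldots,e_m)$. By (S1), $\chi(g)=\delta(g;\boldsymbol e)$ is a homomorphism on the stabilizer of $\boldsymbol e$. In suitable affine coordinates, this stabilizer consists of the invertible matrices that fix the first $m-1$ basis vectors.

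Its subgroup of determinant one is generated by the elementary matrices $I+xE_{ij}$ with $i\ne j$ and $j\ge m$. Each is conjugate to its square within the stabilizer, by rescaling coordinate $j$. So $\chi$ vanishes on this subgroup and is a homomorphism of the determinant. It is locally bounded by (S2). Hence $\chi(g)=c\log|\det g|$ for some $c$.

The affine group is transitive on the affinely independent $m$-tuples. Define
$$\phi(a\boldsymbol e)=\delta(a^{-1};\boldsymbol e)+c\log|\det A|.$$
By (S1) and the form of $\chi$, this is well defined and satisfies (S7). Then (S2) gives (S8). The symmetry follows from (A1) and from (A3) applied to permutation matrices. ∎

**Lemma S2.** *Let $\iota_1,\ldots,\iota_m$ be distinct coordinates. Suppose that each $V_i$ is either $e_{\iota_i}$ or $D_iZ_i$, where $D_i$ is a nonrandom diagonal matrix with diagonal entries in $(0,1]$ and $\iota_i$-th entry $1$. Then, for any $\sigma_i>0$,*
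$$|\phi(\sigma_1V_1,\ldots,\sigma_mV_m)-\phi(\sigma_1e_1,\ldots,\sigma_me_m)|$$
*is almost surely bounded by a random variable with expectation at most $C$, uniformly in the $D_i$ and $\sigma_i$.*

**Proof.** Let $V$ be the matrix with columns $V_i$, and let $M$ be its minor on the rows $\iota_1,\ldots,\iota_m$. Deleting the rows and columns that belong to nonrandom $V_i$ does not change $M$. The remaining matrix has independent entries and a standard normal diagonal.

Each ratio of successive leading principal minors is a diagonal entry plus a function of other entries. Since the normal density is bounded, $M\ne0$ almost surely and $\mathbf E\log^-|M|\le C$.

The product of the singular values of $V$ is at least $|M|$, and $\|V\|\le m+\sum_i|Z_i|$. Hence
$$\mathbf E\Lambda(V)\le m\,\mathbf E\log^+\|V\|+\mathbf E\log^-|M|\le C.$$
Complete $V$ to a square matrix by an orthonormal basis of the orthogonal complement of its range, and apply (S8). ∎

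For $t>1$ and $0\le j\le m$, put $T=\log t$ and
$$\begin{aligned}
u_j&=\phi(te_1,\ldots,te_j,e_{j+1},\ldots,e_m),\\
v_j&=-\phi(t^{-1}e_1,\ldots,t^{-1}e_j,e_{j+1},\ldots,e_m).
\end{aligned}$$
These numbers depend on $t$, and $u_0=v_0=0$. Below, $O(1)$ terms are uniform in $t$ and in the mixing proportions.

### S.4. Proof of Theorem 2

**(i)** Let
$$w_0(s)=s^{m-2\lfloor m/2\rfloor}\,\frac{\pi_m(s)^2}{s-\xi_m}.$$
This polynomial has degree $m-1$. It is nonpositive on $[0,\xi_m]$, vanishes at $\xi_m$, and is positive beyond $\xi_m$. By orthogonality, $\int_0^1w_0=0$.

Put $r=r_m$, so that $r/(1-r)=\xi_m$. For small $\eta>0$, take
$$w(s)=\eta^{-3/2}\,w_0\Big(\frac{(1+\eta)s}{1-r}\Big).$$
As $\eta\to0$,
$$\int_0^rw^+=\eta^{-3/2}\frac{1-r}{1+\eta}\int_{\xi_m}^{(1+\eta)\xi_m}w_0=O(\eta^{1/2}),$$
$$\int_0^{1-r}w=\eta^{-3/2}\frac{1-r}{1+\eta}\int_1^{1+\eta}w_0\to\infty.$$
Since $w\ge0$ on $[r,1]$,
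$$\int_r^{1-r}w^+-\int_0^1w^-=\int_0^{1-r}w-\int_0^rw^+.$$
Thus (B1) holds for small $\eta$, and Propositions 1 and 2 give (i).

For the weights (5), $w(s)=(6d^2+10d)s-2d^2$. Here
$$\int_0^{1/3}w^+=\frac{25d}{27d+45}<1,\qquad\int_0^{2/3}w=\frac{20d}9>d+1.$$
So (B1) holds with $r=1/3$.

**(ii)** Define
$$\beta(s)=\sum_{j=0}^m\binom mjs^j(1-s)^{m-j}u_j,\qquad\gamma(s)=\sum_{j=0}^m\binom mjs^j(1-s)^{m-j}v_j.$$
Let $A_t$ multiply the first $m$ coordinates by $t$ and fix the others. For $0\le s'\le s\le r$, we use three pairs of candidate and contaminated distribution:

| $a$ | Law of each replicate | $\mathbf E\,\delta(a;\boldsymbol Y)$, up to $O(1)$ |
|---|---|---|
| $A_t$ | $(1-s)N+(s-s')N(0,A_t^2)+s'N(0,t^2I_d)$ | $cmT+\beta(s')-\beta(s)$ |
| $A_t$ | $(1-s)N+sN(0,t^{-2}A_t^2)$ | $cmT-\gamma(s)$ |
| $t^{-1}I_d$ | $(1-s)N+sN(0,t^{-2}I_d)$ | $-cdT+\beta(1-s)+\gamma(s)$ |

To verify the last column, condition on the mixture component of each replicate, and use (S7) and Lemma S2. Take $\iota_i=i$ for $\boldsymbol Y$ and $\iota_i=m+i$ for $a^{-1}\boldsymbol Y$.

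- In the first row, $Y_i$ is $Z_i$, $t(A_t/t)Z_i$, or $tZ_i$. Correspondingly, $a^{-1}Y_i$ is $A_t^{-1}Z_i$, $Z_i$, or $tA_t^{-1}Z_i$.
- In the second row, $Y_i$ is $Z_i$ or $(A_t/t)Z_i$, and $a^{-1}Y_i$ is $A_t^{-1}Z_i$ or $t^{-1}Z_i$.
- In the third row, $Y_i$ is $Z_i$ or $t^{-1}Z_i$, and $a^{-1}Y_i$ is $tZ_i$ or $Z_i$.

By Theorem 1, all three expressions tend to infinity with $t$, uniformly in $s$ and $s'$. Taking $s=s'$ in the first shows that $c>0$. Fix $t$ so large that all three are positive, and put $b=\beta/(cT)$. The first row, and the sum of the other two, give
$$b(s)-b(s')\le m\quad(0\le s'\le s\le r),\qquad b\ge d-m\ \text{ on }[1-r,1].$$
Since $b(0)=0$, we also have $b\le m$ on $[0,r]$.

We now use a classical fact (e.g., Gautschi 2004, Section 1.4). There is a quadrature rule for Lebesgue measure on $[0,1]$, with positive weights and nodes in $[0,\xi_m]$, that is exact for polynomials of degree at most $m-1$. It is the Gauss rule for even $m$, and the Radau rule with fixed node $0$ for odd $m$.

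Put $h=r-\xi_m(1-r)$. If $h\le0$, there is nothing to prove. Otherwise, $b(s+h)-b(s)$ has degree at most $m-1$, and it is at most $m$ on $[0,\xi_m(1-r)]$. The quadrature rule, rescaled to $[0,1-r]$, yields
$$m(1-r)\ge\int_0^{1-r}\{b(s+h)-b(s)\}\,ds=\int_{1-r}^{1-r+h}b-\int_0^hb\ge h(d-2m).$$
Dividing by $(1-r)(d-2m)$ proves (ii). ∎

### S.5. Proof of Theorem 3

We have $(1-r_*)^m=d\,r_*^m$. Hence (B2) holds with $\omega_m=r_*^{-m}$ for every $r<r_*$, and Propositions 1 and 2 give (i).

For (ii), put $r=r_*$ and $\rho=(1-r)/r=d^{1/m}$. Let $X\sim\mathrm{Bin}(m,r)$ be the number of flags, and let $J=\min(X,\lceil m/2\rceil)$.

**Lemma S3.** *If $m\ge2$, $d\ge4m$, and $1\le k\le m$, then*
$$\mathbf E\big[(m-J-k+1)^++(J-k+1)^+\big]\le d\,\mathbf P(X\ge k).$$

**Proof.** Note that
$$\mathbf P(X=i)=(1-r)^m\binom mi\rho^{-i},\qquad d\,\mathbf P(X=m-i)=(1-r)^m\binom mi\rho^i.$$

*Step 1.* We show that $\sum_{j\le i}\binom mj\rho^{-j}\le\binom mi\rho^i$ for $0\le i\le m/2$. Equality holds at $i=0$, and the induction step follows from
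$$\frac i{m-i+1}+\rho^{-2i}\le1.$$
The left side is convex in $i$. It equals $1$ at $i=0$, and $m/(m+2)+1/d\le1$ at $i=m/2$, so this inequality holds. Thus $\mathbf P(X\le i)\le d\,\mathbf P(X=m-i)$. Summing over $i$,
$$\mathbf E(l-X)^+\le d\,\mathbf P(X\ge m-l+1)\qquad(l=0,\ldots,\lfloor m/2\rfloor).\tag{S9}$$

*Step 2.* If $k>\lceil m/2\rceil$, the random variable in the lemma equals $(m-k+1-X)^+$. The claim then follows from (S9).

*Step 3.* If $k\le\lceil m/2\rceil$, that variable equals $m-2k+2+(k-1-X)^+$. By (S9) with $l=k-1$, it remains to prove
$$m-2k+2\le d\,\mathbf P(k\le X\le m-k+1)=(1-r)^m\sum_{i=k-1}^{m-k}\binom mi\rho^i.\tag{S10}$$
For $m=2$, we have $k=1$, and $d\,\mathbf P(X\ge1)\ge d/(1+\sqrt d)>2$ because $d\ge8$.

For $m\ge3$, use $\binom mi\ge\binom{m-1}i$ and pair $i$ with $m-1-i$. The arithmetic-geometric mean inequality gives
$$\sum_{i=k-1}^{m-k}\binom mi\rho^i\ge\rho^{(m-1)/2}\sum_{i=k-1}^{m-k}\binom{m-1}i\ge\rho^{(m-1)/2}(m-2k+2)\frac{2^{m-1}}m.$$
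The last step holds because the average of the central binomial coefficients is at least the overall average. So (S10) follows if
$$\rho^{(m-1)/2}\Big(\frac{2\rho}{1+\rho}\Big)^m\ge2m.$$

The left side increases with $\rho$, so we may take $\rho^m=4m$. We have $2\rho/(1+\rho)=\rho^{1/2}/\cosh(\frac12\log\rho)$ and $\cosh x\le e^{x^2/2}$. The left side is therefore at least
$$4m\exp\Big\{-\frac{\log(4m)}{2m}-\frac{\log^2(4m)}{8m}\Big\}.$$
Both fractions decrease for $m\ge3$, and their sum at $m=3$ is less than $0.68<\log2$. ∎

**Proof of (ii).** Suppose that $H$ tolerates $r=r_*$. Define
$$g_0=0,\qquad g_j=\max\{g_{j-1},\ u_j-u_{j-1},\ v_j-v_{j-1}\}.$$

*Stretching one direction.* Take $a=\operatorname{diag}(t,1,\ldots,1)$. Given $X=j$, we may leave all replicates unchanged. Alternatively, for some $1\le i\le j$, we may replace $i$ flagged replicates by
$$(te_1,\ldots,te_i)\qquad\text{or}\qquad(e_1,t^{-1}e_2,\ldots,t^{-1}e_i).$$
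By (S7) and Lemma S2, the three conditional expectations of $\delta(a;\boldsymbol Y)$ are, up to $O(1)$,
$$cT,\qquad cT-(u_i-u_{i-1}),\qquad cT-(v_i-v_{i-1}).$$
In the first case, Lemma S2 is applied with the coordinates $2,\ldots,m+1$. In the other two, it is applied with $1,\ldots,m$, listing the replaced replicates first. Choosing the smallest expression for each $j$ gives a contamination of type (C2) with
$$\mathbf E\,\delta(a;\boldsymbol Y)=cT-\mathbf Eg_X+O(1).$$

*Shrinking all directions.* Take $a=t^{-1}I_d$, and replace $J$ flagged replicates by $t^{-1}e_1,\ldots,t^{-1}e_J$. Then
$$\mathbf E\,\delta(a;\boldsymbol Y)=-cdT+\mathbf E(u_{m-J}+v_J)+O(1).$$

By Theorem 1, both expectations tend to infinity with $t$. Adding $d$ times the first to the second gives
$$\mathbf E(u_{m-J}+v_J)-d\,\mathbf Eg_X\to\infty.\tag{S11}$$

If $m=1$, then $1-r=dr$, so the left side of (S11) is $(1-r)(u_1-g_1)+rv_1\le rv_1$. Applying (S8) to the translation from $e_1$ to $t^{-1}e_1$ gives $v_1=O(1)$. This contradicts (S11).

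If $m\ge2$, put $\eta_k=g_k-g_{k-1}\ge0$. Then
$$\max(u_i,v_i)\le\sum_{j=1}^ig_j=\sum_{k=1}^m\eta_k(i-k+1)^+,\qquad\mathbf Eg_X=\sum_{k=1}^m\eta_k\mathbf P(X\ge k).$$
By Lemma S3, the left side of (S11) is nonpositive, which is again a contradiction. ∎

### S.6. Proof of Theorem 4

Apply $y\mapsto\Sigma_0^{-1/2}(y-\Gamma_0x_k)$ in group $k$. By (A3), we may assume $\theta_0=(0,I_d)$. Put $A=\Sigma^{1/2}$, $\tau_k=\tau(N,F_k^\theta)$, and
$$S(\theta)=\log(1+\|A\|+\|A^{-1}\|+\|\Gamma\|).$$
The block forms of $\tilde a$ and $\tilde a^{-1}$ give
$$\log\max\{1,\|A\|,\|A^{-1}\|,|\Gamma x_k|\}\le\tau_k\le3S(\theta).$$

For any unit vector $v$, at least a fraction $c_0/2$ of the regressors satisfy $(v^\top x_k)^2\ge c_0/2$. Taking $v$ to be a leading right singular vector of $\Gamma$, we obtain $K^{-1}\sum_k\tau_k\ge(c_0/2)S(\theta)-C$, where $C$ may now depend on $c_0$. By Proposition 2,
$$\mathbf E[\bar H(\theta)-\bar H(\theta_0)]\ge\frac{\kappa c_0}2S(\theta)-C.$$

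Regard each difference $\ell_{a,(j)}-\ell_{(j)}$ in (S6), with $a(y)=Ay+\Gamma x$, as a function of $(x,\boldsymbol y)$. For $|x|\le1$, its absolute value is at most $3S(\theta)$. Its superlevel sets are Boolean combinations of the $m^2$ inequalities
$$1+|A^{-1}(y_i-\Gamma x)|^2>e^{2s}(1+|y_{i'}|^2).$$
These inequalities are quadratic in $(x,\boldsymbol y)$. Hence the superlevel sets, over all $j$, $\theta$, and $s$, form a VC class.

Let $\eta_K$ be the supremum over this class of the absolute difference between an empirical frequency and its expectation. For independent observations, not necessarily identically distributed, symmetrization and Sauer's lemma give $\mathbf E\eta_K=O(\sqrt{\log K/K})$, uniformly in their distributions (van der Vaart and Wellner 1996, Sections 2.3 and 2.6).

Integrating over the level $s$, we obtain, simultaneously for all $\theta$,
$$\bar H(\theta)-\bar H(\theta_0)\ge\Big(\frac{\kappa c_0}2-6\eta_K\sum_j|\omega_j|\Big)S(\theta)-C.$$
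With probability tending to one, the coefficient of $S(\theta)$ is at least $\kappa c_0/4$. The sublevel sets of $S$ are compact, which completes the proof. ∎
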